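\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{Uniqueness of Equilibrium in Symmetric Dynkin Games\\ with Private Brownian Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $n$-player game in which each player privately observes an independent Brownian motion, and the first to stop collects a reward that depends on his position. The players are identical and start below zero, where the reward is negative. Above zero the reward has a log-concave derivative, positive at the origin. We prove that the game has exactly one Nash equilibrium, among all mixed and asymmetric profiles, in three settings: with a discount rate that dominates the growth of the reward; with no drift and a bounded reward; and with no drift, a linear reward and a finite horizon. In this equilibrium every player stops when he first crosses a common time-dependent boundary. He stops stochastically earlier when there are more players, heavier discounting, a shorter horizon or higher starting points. The proof rests on a comparison principle that couples optimal stopping with the inverse first-passage problem.
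\end{abstract}

\section{Introduction}

In a \textit{Dynkin game} \cite{Dynkin}, each player chooses a time at which to stop a random process, and the earliest of these times settles all payoffs. If the game is not zero-sum, there is usually no reason for its equilibrium to be unique. This is especially so in games of preemption, where only the first player to stop is paid: a player who expects his rivals to hurry wants to hurry too, and such expectations can confirm themselves. For nonzero-sum games driven by a commonly observed process, see De Angelis, Ferrari \& Moriarty \cite{DFM} and Riedel \& Steg \cite{RS}.

Incomplete information sometimes narrows the set of equilibria. Bobtcheff \& Mariotti \cite{BM} show that when two players enter a preemption game at secret random times, all equilibria produce the same distribution of moving times. Kwon \& Palczewski \cite{KP} prove a uniqueness theorem for an exit game with a common diffusion and private exit values. In both models, what a player conceals is a single random variable.

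Less is known when each player watches a process of his own. Gensbittel \& Gr\"un \cite{GeGr} and De Angelis, Merkulov \& Palczewski \cite{DMP} treat zero-sum games of this kind. Seel \& Strack \cite{SS} solve contests decided by the rank of the stopped positions. For preemption, Hopenhayn \& Squintani \cite{HS} construct a class of equilibria when the private states move by jumps. Gorno \& Iachan \cite{GI} study an investment race with privately observed profitability. They identify the priors that admit a stationary equilibrium, which is then unique and explicit, and for other priors they give sufficient conditions for a non-stationary equilibrium to converge.

Our starting point is the game of Gaitsgori \& Groenewald \cite{GG}. Two players observe independent Brownian motions, and the first to stop receives a function of his position. For a linear reward, that game has infinitely many equilibria with infinite payoffs, while every equilibrium with finite payoffs ends at time zero. There is none of the latter kind if both players start below zero. Gaitsgori \& Groenewald conjecture that non-trivial equilibria with finite payoffs appear once one introduces discounting, a finite horizon, or a suitable bounded reward. They point out that this leads to a fixed-point problem: an optimal stopping problem whose discount function is the survival function of its own solution. A related one-player problem with an exogenous deadline is solved by Campbell, Gaitsgori, Groenewald \& Karatzas \cite{CGGK}.

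We show that each of the three modifications leaves \emph{exactly one} equilibrium. This holds for any number of identical players who start below zero, under the assumptions of Section \ref{sec_model}: the reward has a log-concave derivative; with discounting it satisfies a growth bound; and without discounting there is no drift, and the reward is bounded or, on a finite horizon, linear. We do not restrict attention to symmetric, pure or Markovian strategies, and no parameter needs to be small. To our knowledge, this is the first uniqueness theorem for a preemption game with private Brownian states outside the stationary case. The same argument orders the equilibria of different games. Players with unequal deterministic starting points, who are allowed in \cite{GG}, are not covered.

The main idea is that an equilibrium boundary is the free boundary of two obstacle problems at once. One is the player's optimal stopping problem, which runs backward in time. The other is the inverse first-passage problem, which runs forward; its obstacle formulation is developed by Chen, Cheng, Chadam \& Saunders \cite{CCCS} and Ekstr\"om \& Janson \cite{EJ}. Comparison results are known for each problem separately, see Quah \& Strulovici \cite{QS} and Klump \& Kolb \cite{KK}. We find that, at a time when the ratio of two equilibrium survival functions is largest, the two problems order the boundaries in opposite directions. A second argument, integrated over time, rules out asymmetric equilibria.

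Section \ref{sec_model} describes the game. Section \ref{sec_main} states the theorem and explains its proof, which occupies Section \ref{sec_proof}. Section \ref{sec_ram} gives consequences, Section \ref{sec_tech} contains the technical lemmas, and Section \ref{sec_future} lists open questions.

\section{Model}\label{sec_model}

Fix a number of players $n\ge2$, a drift $\mu\in\mathbb R$, a discount rate $r\ge0$ and a horizon $T\in(0,\infty]$, and write $I=[0,T]\cap[0,\infty)$. Let $\nu$ be a probability measure on $(-\infty,0)$ with finite mean, for instance a point mass. Player $i$ observes only
\[
X^{(i)}_t=\xi_i+\mu t+W^{(i)}_t,\qquad t\ge0,
\]
and a uniform random variable $\zeta_i$, which he may use to randomize. Here $\xi_i$ has law $\nu$, the $W^{(i)}$ are standard Brownian motions, and all these objects are independent. A \emph{strategy} of player $i$ is a stopping time $\tau_i$, with values in $I\cup\{\infty\}$, of the augmented filtration generated by $\zeta_i$ and $X^{(i)}$. Given a Borel function $f:\mathbb R\to\mathbb R$, his payoff is
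\[
J_i=\ex\left[e^{-r\tau_i}f\big(X^{(i)}_{\tau_i}\big)\,
\frac{\mathbf 1_{\{\tau_i=\min_j\tau_j<\infty\}}}{\#\{j:\tau_j=\tau_i\}}\right].
\]

\begin{definition}
A profile $(\tau_1,\dots,\tau_n)$ is a Nash equilibrium if no player can increase his payoff by changing only his own strategy. Profiles that agree almost surely are identified.
\end{definition}

Our standing assumption on the reward is the following.
\begin{itemize}[leftmargin=35pt]
\item[\textbf{(A)}] $f<0$ on $(-\infty,0)$, and $f(y)=\int_0^y g(z)\,dz$ for $y\ge0$, where $g:(0,\infty)\to[0,\infty)$ is log-concave and $g(0+)>0$.
\end{itemize}
Examples are $y$, $e^y-1$, $\min(y,1)$, $1-e^{-y}$ and $\tanh y$. We also assume \emph{one} of the following conditions.
\begin{itemize}[leftmargin=35pt]
\item[\textbf{(D)}] \emph{Discounting:} $r>0$, and $f(y)=O(e^{\gamma y})$ as $y\to\infty$ for some $\gamma>0$ with $\mu\gamma+\gamma^2/2<r$.
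\item[\textbf{(B)}] \emph{Bounded reward:} $r=\mu=0$ and $\bar f:=\sup f<\infty$.
\item[\textbf{(H)}] \emph{Finite horizon:} $r=\mu=0$, $T<\infty$, and $f(y)=y$ for $y\ge0$.
\end{itemize}
Under (D) and (B) the horizon may be finite or infinite.

We write $X=\xi+Z$, with $Z_t=\mu t+W_t$, for a generic player's process, and $(\fc_t)$ for his filtration. Rewards at time $\infty$ are zero, and $C$ denotes a constant that may change from line to line. In all three cases $\sup_{t\in I}e^{-rt}f^+(y+Z_t)$ is integrable. Under (D) this follows from the exponential law of the maximum of a Brownian motion with negative drift, and the supremum over $t\ge S$ tends to zero in $L^1$ as $S\to\infty$.

\section{Main results}\label{sec_main}

Call $c:[0,\infty]\to[0,1]$ a \emph{discount function} if $c(0)=1$, $c$ is positive and left-continuous on $I$, $c=0$ outside $I$, and $e^{rt}c(t)$ is non-increasing on $I$. For $t\in I$ put
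\begin{equation}\label{eq_value}
V_c(t,y)=\sup_\sigma\ex\big[c(t+\sigma)f^+(y+Z_\sigma)\big],\qquad
b_c(t)=\inf\{y>0:V_c(t,y)=c(t)f(y)\},
\end{equation}
where $\sigma$ ranges over all stopping times and $\inf\emptyset=\infty$. The \emph{crossing time} of a boundary $b:I\to[0,\infty]$ is
\[
\tau^b=\inf\{t\in I:\ t>0,\ X_t>b(t)\}.
\]
As in \cite{GG}, the opponents enter a player's problem through a discount. For a profile $(\tau_1,\dots,\tau_n)$ we set
\begin{equation}\label{eq_ci}
m_i(t)=\pr(\tau_i\ge t),\qquad c_i(t)=\mathbf 1_I(t)\,e^{-rt}\prod_{j\ne i}m_j(t).
\end{equation}

\begin{theorem}\label{main}
Assume \textup{(A)} and one of \textup{(D)}, \textup{(B)}, \textup{(H)}. Then the game of Section \ref{sec_model} has exactly one Nash equilibrium. More precisely:
\begin{enumerate}[label=\Roman*.]
\item In every equilibrium, each $c_i$ is a discount function, and $\tau_i$ is almost surely the crossing time of $b_{c_i}$ by $X^{(i)}$.
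\item In every equilibrium, $m_1=\dots=m_n=:m$, so all players use the same boundary. The law of $\tau_i$ has no atom in $I$.
\item Consider a second game with the same $f$ and $\mu$, which also satisfies one of \textup{(D)}, \textup{(B)}, \textup{(H)}, and whose data $(n',r',T',\nu')$ satisfy
\[
n\ge n',\qquad r\ge r',\qquad T\le T',\qquad \nu((-\infty,y])\le\nu'((-\infty,y])\ \text{ for all }y.
\]
If $m$ and $m'$ come from equilibria of the two games, then $m\le m'$ on $I$.
\item An equilibrium exists.
\end{enumerate}
\end{theorem}

Part III, applied to two copies of the same game, shows that $m$ is unique. By Part I, $m$ determines the strategies. The equilibrium is non-trivial: payoffs are positive and finite, and the game outlasts any given $t<T$ with positive probability.

\subsection{Outline and Intuition}

\underline{Part I} is mostly a one-player statement. A player can avoid any tie by stopping slightly earlier, so his equilibrium strategy solves \eqref{eq_value} with $c=c_i$. Assumption (A) makes the stopping set a half-line at every time, and waiting inside that half-line turns out to be strictly costly.

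\underline{For Part II}, suppose that two players use boundaries $b_1$ and $b_2$. Splice their discount functions into a new one, $\hat c$, by using at each instant the discount rate of the player whose boundary is higher. Lemma \ref{lem_splice} shows that $\hat c$ is worth at least as much as $c_2$. But the player with the higher boundary is discounted by the hazard rate of the one with the lower boundary. An FKG inequality for hazard rates, Lemma \ref{lem_hazard}, then gives $\hat c\le c_2$, with a strict loss if player 2 ever stops before player 1 on the same path.

\underline{For Part III}, let $m/m'$ have a maximum greater than one at time $t_0$. Seen from $t_0$, the future is discounted more heavily under $m$, so the boundaries satisfy $b(t_0)\le b'(t_0)$. Looking at the past, the equation for the distribution of surviving paths gives $b(t_0)\ge b'(t_0)$. To obtain a strict contradiction, and to ensure that a maximum exists, we use $m^p/m'$ with $p>1$. This costs $O(p-1)$ in the first inequality and gains order $\sqrt{p-1}$ in the second.

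\underline{Part IV} is a compactness argument for games in discrete time. Ties disappear in the limit because each player could preempt them.

\section{Proof of Theorem \ref{main}}\label{sec_proof}

We use one device repeatedly. All $(\fc_t)$-martingales are continuous, so every stopping time $\sigma$ is the increasing limit of bounded stopping times $\sigma_l$ with $\sigma_l<\sigma$ on $\{\sigma>0\}$. To \emph{anticipate} $\sigma$ is to stop at $\sigma_l$ if this time is within the horizon and the position is positive, to never stop otherwise, and to let $l\to\infty$ using Fatou's lemma. If stopping is restricted to a grid, we round $\sigma_l$ up to the grid and refine the grid before letting $l\to\infty$.

\subsection{Proof of I}

Let $(\tau_1,\dots,\tau_n)$ be an equilibrium. Only the law of $\tau_i$ matters to the other players, so we may regard all the $\tau_i$ as stopping times for the generic process $X$. By independence, a strategy $\sigma$ earns player $i$ the amount $\ex[a_i(\sigma)f(X_\sigma)]$, where
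\begin{equation}\label{eq_ai}
a_i(t)=e^{-rt}\int_0^1\prod_{j\ne i}\big(\pr(\tau_j>t)+u\,\pr(\tau_j=t)\big)\,du,\qquad t\in I.
\end{equation}
We have $\max\{c_i(t+),c_i(t)/n\}\le a_i(t)\le c_i(t)$. The last inequality is strict if $c_i(t)>0$ and some opponent has an atom at $t$.

\underline{Step 1: Ties.} Nobody stops at time zero, since $f(X_0)<0$. Anticipating any strategy $\sigma$ shows that
\[
\ex[a_i(\tau_i)f(X_{\tau_i})]\ge\ex[c_i(\sigma)f^+(X_\sigma)].
\]
Since $a_if\le c_if^+$, the time $\tau_i$ maximizes the right-hand side, and
\begin{equation}\label{eq_ties}
a_i(\tau_i)f(X_{\tau_i})=c_i(\tau_i)f^+(X_{\tau_i})\quad\text{a.s. on }\{\tau_i<\infty\}.
\end{equation}
In particular, $X_{\tau_i}\ge0$ on $\{c_i(\tau_i)>0\}$.

\underline{Step 2: Positivity.} We argue as in \cite[Section 4.3]{GG}. Suppose that $S=\min_i\operatorname{ess\,sup}\tau_i$ is finite, and let $\tau_i\le S$. With positive probability $X<0$ on $[0,S]$. On that event $c_i(\tau_i)=0$, which forces $\tau_i=S$ and $c_i(S)=0$. Thus $m_i(S)>0$, while $m_j(S)=0$ for some $j$. But then $\tau_j\le S$, and the same argument gives $m_j(S)>0$, a contradiction.

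Hence each $c_i$ is a discount function, and $X_{\tau_i}\ge0$ on $\{\tau_i<\infty\}$. Since $X_t\ne0$ almost surely for fixed $t$, \eqref{eq_ties} also shows that
\begin{equation}\label{eq_common}
\text{no two players have an atom at the same point of }I.
\end{equation}

\underline{Step 3: Decay.} We claim that $c_i(t)\to0$ as $t\to\infty$. Only case (B) with $T=\infty$ needs proof. Let $\theta_k=\inf\{t\ge k:X_t\ge1\}$, which is finite. On $\{\tau_j>\theta_k\}$, continuing is at least as good for player $j$ as stopping at $\theta_k$. Therefore $f(1)\le\bar f\,\pr(\tau_j<\infty\mid\fc_{\theta_k})$ on this event. By L\'evy's zero--one law, $\tau_j<\infty$ almost surely, and the claim follows.

\underline{Step 4: Thresholds.} Write $b_i=b_{c_i}$. Optimality and dynamic programming give $V_{c_i}(\tau_i,X_{\tau_i})=c_i(\tau_i)f^+(X_{\tau_i})$ on $\{\tau_i<\infty\}$. Since $V_{c_i}>0$ before $T$, and $b_i(T)=0$ when $T$ is finite,
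\begin{equation}\label{eq_above}
X_{\tau_i}\ge b_i(\tau_i)\quad\text{a.s. on }\{\tau_i<\infty\}.
\end{equation}
By Lemma \ref{lem_cross}(b), $\tau_i\ge\tau^{b_i}$. By Lemma \ref{lem_cross}(a), the reverse inequality holds if each event $A^i_t=\{\tau_i>t,\ X_t>b_i(t)\}$, $t\in I$, is null. Compare $\tau_i$ with the rule that stops at $t$ on $A^i_t$. Lemma \ref{lem_one}(b), applied conditionally on $\fc_t$, gives
\begin{equation}\label{eq_flat}
c_i(\tau_i)=c_i(t)\quad\text{a.s. on }A^i_t.
\end{equation}
So if $\pr(A^i_t)>0$, then $b_i(t)<\infty$ and $c_i$ is constant on some interval $[t,t+h]$.

This is impossible under (D). It is impossible under (H) as well, because then $V_{c_i}(t,y)\ge c_i(t)\ex(y+W_h)^+>c_i(t)y$ for every $y$.

Under (B), it suffices to show that each $m_j$ is strictly decreasing on $I$. Suppose that $m_j(t_1)=m_j(t_2)$, and choose $t_1<s<s'<t_2$. By Step 3 and Lemma \ref{lem_one}(e), $b_j(s)<\infty$. Choose $S>t_2$ with $c_j(S)<c_j(s)$. With positive probability, $X<0$ on $[0,t_1]\cup[s',S]$ and $X_s>b_j(s)$. On this event $\tau_j>S$, which contradicts \eqref{eq_flat} for player $j$ at time $s$. \qed

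\subsection{Proof of II}

We keep all strategies on the same path, so that $\tau_i=\tau^{b_i}$, and prove that $\tau_1=\tau_2$. Let $\bar\tau$ be the crossing time of $\bar b=b_1\vee b_2$, and let $\bar m(t)=\pr(\bar\tau\ge t)$. Define measures $H_i$, $\bar H$, $R_i$ on $[0,T)$ by
\[
m_i(t)=e^{-H_i([0,t))},\qquad \bar m(t)=e^{-\bar H([0,t))},\qquad c_i(t)=e^{-R_i([0,t))},\qquad t\in I.
\]
Since $c_1m_1=c_2m_2$, we have $R_1+H_1=R_2+H_2$.

Let $\chi$ be the weight given by Lemma \ref{lem_splice} for $c_1$ and $c_2$, and let $\hat c$ be the discount function with measure $\hat R=\chi R_1+(1-\chi)R_2$. We have $b_1=\bar b$ wherever $\chi>0$, and $b_2=\bar b$ wherever $\chi<1$. By \eqref{eq_above} and Lemma \ref{lem_hazard}, $\chi H_1+(1-\chi)H_2\le\bar H$. Consequently,
\[
\hat R=R_2+H_2-\big(\chi H_1+(1-\chi)H_2\big)\ge R_2+H_2-\bar H.
\]
This gives the first assertion below. It implies $\hat c(t)\to0$, so Lemma \ref{lem_splice} gives the second:
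\begin{equation}\label{eq_squeeze}
\hat c\le c_2\,\frac{m_2}{\bar m}\le c_2\ \text{ on }I,\qquad\qquad V_{\hat c}(0,-1)\ge V_{c_2}(0,-1).
\end{equation}

Suppose that $\pr(\tau_2<s<\bar\tau)>0$ for some $s<T$. By Lemma \ref{lem_cross}(c), $\kappa_S=\pr(\tau_2<s,\ \bar\tau>S)$ is positive for every $S>s$. On $[s,S]$ we have $\bar m-m_2\ge\kappa_S$, and hence $\hat c\le(1-\kappa_S)c_2$.

Let $(\sigma_k)$ be a maximizing sequence for $V_{\hat c}(0,-1)$, and put $G_k=c_2(\sigma_k)f^+(-1+Z_{\sigma_k})$. By \eqref{eq_squeeze}, $\ex G_k\to V_{c_2}(0,-1)$, and $\ex[G_k;\,s\le\sigma_k\le S]\to0$ for every $S$. The contribution of $\{\sigma_k>S\}$ is uniformly small for large $S$. Hence
\[
\ex[G_k;\,\sigma_k<s]\to V_{c_2}(0,-1).
\]
Fix $s'\in(s,T)$. The rule that stops at $\sigma_k$ if $\sigma_k<s$ and $G_k>0$, and at $s'$ otherwise, earns at least
\[
\ex[G_k;\,\sigma_k<s]+c_2(s')\,\ex\Big[f^+(-1+Z_{s'});\ \max_{[0,s]}Z<1\Big].
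\]
For large $k$ this exceeds $V_{c_2}(0,-1)$, a contradiction.

Thus $\tau_2\wedge T=\bar\tau\wedge T$, and likewise $\tau_1\wedge T=\bar\tau\wedge T$. If $T<\infty$, both boundaries vanish at $T$. So $\tau_1=\tau_2$ almost surely, and the same holds for every pair of players. By \eqref{eq_common}, the common law has no atom in $I$. \qed

\subsection{Proof of III}

Write $\tau=\tau^b$, $b=b_c$ and $c=\mathbf 1_Ie^{-rt}m^{n-1}$ for the first equilibrium, and use primes for the second. Both $m$ and $m'$ are continuous and positive on $I$. For $p>1$ put
\[
\eps=1-\frac1p,\qquad \eta=\frac{(p-1)r}{n-1},\qquad F_p(t)=e^{-\eta t}\,\frac{m(t)^p}{m'(t)}.
\]
The Cameron--Martin formula for a drift $\delta/s$ on $[0,s]$, followed by H\"older's inequality, gives
\begin{equation}\label{eq_harnack}
\pr\big(X\le y+\delta\text{ on }[s,t]\big)^p\le e^{\delta^2/(2\eps s)}\,\pr\big(X\le y\text{ on }[s,t]\big),\qquad 0<s\le t.
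\end{equation}
For $t=s$ this is the Gaussian case of Wang's Harnack inequality \cite{Wang}.

\underline{Step 1: $F_p$ attains its maximum on $I$.} It suffices to show that $F_p(t)\to0$ when $T=\infty$.

Under (D), $b$ is bounded by the constant $K$ of Lemma \ref{lem_one}(d). By \eqref{eq_harnack}, the ordering of the initial laws, and \eqref{eq_fkg},
\[
m(t)^p\le C\,\pr\big(X'\le0\text{ on }[1,t]\big)\le C\,m'(t)/m'(1),\qquad t\ge1.
\]
Since $\eta>0$, we get $F_p(t)\to0$.

Under (B), $m'(t)\ge\pr(X'\le0\text{ on }[0,t])\ge C^{-1}t^{-1/2}$ for $t\ge1$, and we need a matching upper bound for $m$. By the proof of Part I, $m$ decreases strictly to zero. Define $\theta(\ell)$ by $m(\theta(\ell))=e^{-\ell}$, and put $\psi(\ell)=\log(2+\theta(\ell))$. For $k\in(0,1]$, Lemma \ref{lem_one}(e) gives
\[
b\le L:=C\big(\psi(\ell+k)+\log(1/k)\big)\quad\text{on }[0,\theta(\ell)].
\]
By the reflection principle, $e^{-\ell}\le(L+\ex|\xi|)/\sqrt{\theta(\ell)}$. Taking logarithms, we find for each $a\in(0,1)$ a constant $C_a$ such that
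\[
\psi(\ell)\le C_a+2\ell+a\log(1/k)+a\,\psi(\ell+k).
\]
Iterate this inequality with $k=\frac12,\frac14,\dots$. Since $\psi$ is bounded on $[\ell,\ell+1]$, we obtain $\psi(\ell)\le C_a'+2\ell/(1-a)$. That is, $m(t)=O(t^{-(1-a)/2})$. Choosing $a$ with $p(1-a)>1$ gives $F_p(t)\to0$.

\underline{Step 2: Choice of a time.} Suppose that $m(s)>\Theta^2m'(s)$ for some $s\in I$ and $\Theta>1$. Fix $t_1\in(0,s)$ with $m'(t_1)=1/\Theta$. Let $p$ be close enough to $1$ that $F_p(s)\ge\Theta^2$, let $t_0$ maximize $F_p$, and put
\[
\lambda=\frac{m(t_0)^p}{m'(t_0)}\ge\Theta^2,\qquad \delta=\sqrt{2\eps t_1\log\Theta}.
\]
Then $m'(t_0)\le\Theta^{-2}$, so $t_0>t_1$. Write $d(u)=c(t_0+u)/c(t_0)$ and $d'(u)=c'(t_0+u)/c'(t_0)$. Maximality, together with $n\ge n'$, $r\ge r'$ and $T\le T'$, yields
\begin{equation}\label{eq_pastfuture}
m^p\le\lambda m'\ \text{ on }[0,t_0],\qquad\qquad d^{\,p}\le d'\ \text{ on }[0,\infty].
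\end{equation}
By Lemma \ref{lem_one}(d),(e) and Lemma \ref{lem_finite}, $b'(t_0)$ is finite.

\underline{Step 3: The future.} We show that, for $p$ close to $1$,
\begin{equation}\label{eq_back}
b(t_0)\le y:=b'(t_0)+\delta/2.
\end{equation}
This is clear if $t_0=T$. Otherwise, \eqref{eq_pastfuture} and concavity give $d\le(d')^{1/p}\le d'+\eps(1-d')$. For a stopping time $\sigma$, put $G=f^+(y+Z_\sigma)\mathbf 1_I(t_0+\sigma)$. Lemma \ref{lem_one}(b), applied to $c'$, gives
\begin{equation}\label{eq_gainloss}
\ex[d(\sigma)G]\le f(y)-f(\delta/2)\,\ex[1-d'(\sigma)]+\eps\,\ex\big[(1-d'(\sigma))G\big].
\end{equation}
We bound the last expectation by $M\,\ex[1-d'(\sigma)]$, with $M$ independent of $p$, according to the condition satisfied by the first game.
\begin{itemize}
\item Under (B), take $M=\bar f$. The bound then holds for every $\sigma$.
\item Under (D), we may assume $y<K$. Let $\sigma$ be the optimal entrance time \eqref{eq_entrance} for $V_c(t_0,y)$. Then $G\le f(K)=:M$.
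\item Under (H), let $\sigma$ be the same entrance time. Then $1-d'(\sigma)$ is a non-increasing functional of the path, and $G\le y+\max_{[0,T]}W$, which is non-decreasing. By Theorem \ref{thm_fkg}(ii), any $M\ge y+\sqrt T$ will do. The second game must also satisfy (H), so $b'$ is bounded on $[t_1,T']$ by Lemma \ref{lem_finite}. Hence $y$ stays bounded as $p\downarrow1$.
\end{itemize}
Since $g(0+)>0$, the quantity $f(\delta/2)$ is of order $\sqrt\eps$, and it exceeds $M\eps$ when $p$ is close to $1$. Then \eqref{eq_gainloss} gives $V_c(t_0,y)\le c(t_0)f(y)$, which proves \eqref{eq_back}.

\underline{Step 4: The past.} We use the recursion of \cite[Theorem 4.1]{EJ}. Take a partition $t_1=u_0<\dots<u_N=t_0$, and set
\[
A_j=\{\tau'>t_1\}\cap\bigcap_{1\le i\le j}\{X'_{u_i}\le b'(u_i)\},
\]
\[
U_j(z)=\pr(X_{u_j}\le z,\ \tau>u_j),\qquad U'_j(z)=\pr(X'_{u_j}\le z,\ A_j).
\]
Then $\pr(A_j)\ge m'(u_j)$. With $Q_j\phi(z)=\ex\,\phi(z-Z_{u_{j+1}-u_j})$, we have
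\[
U_{j+1}\le\min\{Q_jU_j,\ m(u_{j+1})\},\qquad U'_{j+1}=\min\{Q_jU'_j,\ \pr(A_{j+1})\}.
\]
We claim that $U_j(z+\delta)^p\le\lambda U'_j(z)$ for all $j$ and $z$. For $j=0$, \eqref{eq_harnack} and \eqref{eq_fkg} give
\[
U_0(z+\delta)^p\le\Theta\,\pr(X_{t_1}\le z)\le\Theta\,\pr(X'_{t_1}\le z)\le\Theta^2\,U'_0(z).
\]
The induction step follows from Jensen's inequality and the first part of \eqref{eq_pastfuture}.

Now take $j=N$ and $z=b(t_0)-\delta$, so that $U_N(z+\delta)=m(t_0)$. Let the partitions exhaust the points of $[t_1,t_0]$ in the countable set given by Lemma \ref{lem_cross}(a) for $b'$. In the limit,
\[
\pr\big(X'_{t_0}\le b(t_0)-\delta,\ \tau'\ge t_0\big)\ge m(t_0)^p/\lambda=\pr(\tau'\ge t_0).
\]
But $b(t_0)-\delta<b'(t_0)\le\liminf_{t\uparrow t_0}b'(t)$, by \eqref{eq_back} and Lemma \ref{lem_one}(c). This contradicts Lemma \ref{lem_cross}(d). \qed

\subsection{Proof of IV}

The argument combines compactness of randomized stopping times, as in Baxter \& Chacon \cite{BC}, with a treatment of ties in the spirit of Reny \cite{Reny}. Put $G_t=e^{-rt}f^+(X_t)$.

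\underline{Step 1: Discrete games.} Let $\Pi_k\subset I$ be finite grids which start at $0$, whose mesh tends to zero, and whose last points tend to $T$. A strategy that stops only on $\Pi_k$, and only at positive positions, is described by its conditional stopping probabilities given $X$. These are adapted vectors $(\phi_t)_{t\in\Pi_k}$ with $\phi_t\ge0$, $\sum_t\phi_t\le1$, and $\phi_t=0$ on $\{X_t\le0\}$. They form a convex, weakly compact subset of a Hilbert space.

By \eqref{eq_ai}, the payoff of $\phi'$ against opponents who all use $\phi$ is jointly weakly continuous, and it is affine in $\phi'$. The fixed-point theorem of Glicksberg \cite{Glicksberg} therefore gives a strategy $\tau_k$ which is a best response to itself in this class. Its payoff is $v_k=\ex[\Gamma_kG_{\tau_k}]$, where $\Gamma_k=w_k(\tau_k)$ and
\[
w_k(t)=\int_0^1\big(\pr(\tau_k>t)+u\,\pr(\tau_k=t)\big)^{n-1}du,\qquad t\in[0,\infty].
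\]
Summing over atoms gives $\ex[\Gamma_k;\,\tau_k>t]=\pr(\tau_k>t)^n/n$.

\underline{Step 2: The limit.} Along a subsequence, $v_k\to v$, and $(X,\tau_k,\Gamma_k)$ converges in law to some $(X,\tau,\Gamma)$ in $C([0,\infty))\times[0,\infty]\times[0,1]$. For each $t$, the pair $(X_{\cdot\wedge t},\tau\wedge t)$ remains independent of the increments of $X$ after $t$. The conditional distribution function of $\tau$ given $X$ is thus adapted, and inverting it at $\zeta$ realizes $\tau$ as a strategy. Also $X_\tau\ge0$ on $\{\tau<\infty\}$, so $\tau>0$.

Let $m(t)=\pr(\tau\ge t)$ for $t\in[0,\infty]$. We have $\Gamma_k\le\pr(\tau_k>t)^{n-1}$ on $\{\tau_k>t\}$. Passing to the limit at continuity points of $m$, we obtain
\begin{equation}\label{eq_gamma}
\Gamma\le m(\tau)^{n-1},\qquad \ex[\Gamma;\,\tau=t]=\frac{m(t)^n-\pr(\tau>t)^n}{n},\quad t\in(0,\infty].
\end{equation}
Anticipating a strategy $\sigma$ on the grids $\Pi_k$ gives
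\begin{equation}\label{eq_secure}
v\ge\ex\big[m(\sigma)^{n-1}G_\sigma\big]\quad\text{for every strategy }\sigma.
\end{equation}

\underline{Step 3: No ties.} Let $\bar G=G_\tau$, except that $\bar G=\bar f$ on $\{\tau=\infty\}$ in case (B) with $T=\infty$. The integrability properties in Section \ref{sec_model} give $v\le\ex[\Gamma\bar G]$. On the other hand, $v\ge\ex[m(\tau)^{n-1}\bar G]$. To see this, take $\sigma=\tau$ in \eqref{eq_secure}. In the exceptional case, replace $\tau$ on $\{\tau>S\}$ by $\inf\{t\ge S:X_t\ge S\}$, and let $S\to\infty$.

It follows that $v=\ex[m(\tau)^{n-1}\bar G]$, and that $\Gamma=m(\tau)^{n-1}$ on $\{\bar G>0\}$. At an atom $t$ of $\tau$, however, \eqref{eq_gamma} gives $\ex[\Gamma;\,\tau=t]<m(t)^{n-1}\pr(\tau=t)$. Since $\bar G>0$ almost surely on $\{\tau=t\}$ for $t\in I$, there is no atom in $I$. In the exceptional case there is none at infinity either, so $\bar G=G_\tau$ almost surely in every case. Thus each player earns $v$ when all use $\tau$, and by \eqref{eq_secure} no deviation earns more. \qed

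\section{Ramifications and Extensions}\label{sec_ram}

\subsection{The Undiscounted Linear Game Is the Exception}

For concave rewards satisfying (A), Theorem \ref{main} and the results of \cite{GG} together decide the question of uniqueness.

\begin{corollary}
Let $\mu=0$, let all players start at $x<0$, and let $f$ satisfy \textup{(A)} and be concave on $[0,\infty)$. If $r=0$, $T=\infty$ and $f$ is linear on $[0,\infty)$, the game has infinitely many Nash equilibria. In every other case it has exactly one.
\end{corollary}

\begin{proof}
The first assertion is \cite[Theorem 3.1(I) and Section 5.3]{GG}. For the second, a non-increasing log-concave function is constant or integrable, so $f$ is linear or bounded on $[0,\infty)$. After multiplying $f$ by a constant, one of (D), (B), (H) holds.
\end{proof}

\subsection{Investment Races}

Consider a race of the kind studied in \cite{GI}. Each of $n$ firms privately observes the value $e^{\sigma X^{(i)}_t}$ of its project, where $\sigma>0$. The first firm to pay a unit cost receives this value. Here $f(y)=e^{\sigma y}-1$, and (D) is the usual requirement that the growth rate $\sigma\mu+\sigma^2/2$ be smaller than the discount rate $r>0$. For arithmetic values, $f(y)=y$, condition (D) holds for every $\mu$ and every $r>0$.

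In both models, Theorem \ref{main} gives a unique equilibrium for every prior $\nu$ with finite mean under which the projects are initially unprofitable. By Part III, the entry of another firm makes the planned investment time of each existing firm stochastically smaller.

\subsection{Approximation in Discrete Time}

The proof of Part IV shows that every subsequential limit of the discrete equilibria $\tau_k$ is an equilibrium. By uniqueness, the whole sequence $(X,\tau_k)$ converges in law to $(X,\tau^b)$, where $b$ is the equilibrium boundary. The payoffs converge as well. This holds for any choice of the grids and of the fixed points $\tau_k$.

\section{Technical results}\label{sec_tech}

We begin with two correlation inequalities. The second is the one used for this game in \cite{GG}.

\begin{theorem}\label{thm_fkg}
\textup{(i) (Karlin \& Rinott \cite{KR})} If a probability density $q$ on $\mathbb R^k$ satisfies $q(x\vee y)q(x\wedge y)\ge q(x)q(y)$, then any two decreasing events are non-negatively correlated under $q$.

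\textup{(ii) (Barbato \cite{Barbato})} For Brownian motion on a bounded interval, any two events that are increasing in the pointwise order of paths are non-negatively correlated.
\end{theorem}

The finite-dimensional densities of $X$ at positive times satisfy the condition in (i). They still do after multiplication by indicators of half-lines in single coordinates. By monotone approximation,
\begin{equation}\label{eq_fkg}
\pr(A_1\cap A_2\mid A_3)\ge\pr(A_1\mid A_3)\,\pr(A_2\mid A_3)
\end{equation}
whenever $\pr(A_3)>0$ and each $A_i$ has the form $\{X_u\le h_i(u)\text{ for all }u\in D_i\}$, with $D_i\subset(0,\infty)$ countable and possibly empty.

We also use standard facts about \eqref{eq_value}. The function $V_c$ is non-increasing in $t$, continuous in $y$, and positive for $t<T$. By anticipation, it is the supremum of the values obtained by restricting $\sigma$ to finite dyadic grids. These discrete problems have Borel optimal rules. Hence $V_c(\tau,X_\tau)$ is the best conditional reward available from a stopping time $\tau$ on. If $c$ is continuous on $I$ and (D) or (H) holds, then $V_c$ is continuous and
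\begin{equation}\label{eq_entrance}
\sigma_{t,y}=\inf\{u\ge0:\ t+u\in I,\ y+Z_u\ge b_c(t+u)\}
\end{equation}
is optimal; see \cite[Chapter I.2]{PS}.

\begin{lemma}\label{lem_one}
Let $c$ be a discount function, $b=b_c$, and $t\in I$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V_c(t,\cdot)/f$ is non-increasing on $(0,\infty)$. Thus, for $y>0$, we have $V_c(t,y)=c(t)f(y)$ exactly when $y\ge b(t)$, and $b$ is Borel. The same monotonicity holds if $t+\sigma$ is restricted to a grid containing $t$.
\item If $b(t)<\infty$, $\delta>0$ and $y=b(t)+\delta$, then for every stopping time $\sigma$,
\[
\ex[c(t+\sigma)f^+(y+Z_\sigma)]\le c(t)f(y)-f(\delta)\,\ex[c(t)-c(t+\sigma)].
\]
\item $\liminf_{s\uparrow t}b(s)\ge b(t)$ for $t>0$.
\item Under \textup{(D)}, $b\le K$ for a constant $K$ depending only on $f,\mu,r$.
\item Under \textup{(B)}, if $c(t+s)\le e^{-k}c(t)$ for some $s>0$ and $k\in(0,1]$, then $b(t)\le C\log\big((2+s)/k\big)$, where $C$ depends only on $f$.
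\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x,\delta>0$. Let $\alpha=g(x+\delta)/g(x)$, or $\alpha=0$ if $g(x)=0$. By log-concavity, $g(z+\delta)-\alpha g(z)$ is non-negative for $0<z<x$ and non-positive for $z>x$. So $f(z+\delta)-\alpha f(z)$ attains its maximum $\beta$ over $z\ge0$ at $z=x$. Taking $z=0$ shows that $\beta\ge f(\delta)$. Therefore
\begin{equation}\label{eq_tangent}
f^+(z+\delta)\le\alpha f^+(z)+\beta\quad\text{for all }z\in\mathbb R,\text{ with equality at }z=x.
\end{equation}

(a) Since $V_c(t,x)\ge c(t)f(x)$, \eqref{eq_tangent} gives
\[
V_c(t,x+\delta)\le\alpha V_c(t,x)+\beta c(t)\le V_c(t,x)\,f(x+\delta)/f(x).
\]

(b) For $t=T$ both sides are equal. For $t<T$ we have $b(t)>0$, and we use \eqref{eq_tangent} with $x=b(t)$. The left-hand side is at most
\[
\alpha c(t)f(x)+\beta\,\ex[c(t+\sigma)]=c(t)f(y)-\beta\,\ex[c(t)-c(t+\sigma)].
\]

(c) If $0<y<b(t)$ and $s<t$, then $V_c(s,y)\ge V_c(t,y)>c(t)f(y)$. Now use the left-continuity of $c$.

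(d) Let $\theta>\gamma$ solve $\mu\theta+\theta^2/2=r$, and let $K$ maximize $e^{-\theta y}f^+(y)$. Then $e^{-ru}f^+(K+Z_u)$ is dominated by the martingale $f(K)e^{\theta Z_u-ru}$.

(e) If $f$ attains its supremum, the claim is clear. Otherwise $g$ is positive, integrable and log-concave. So there are $y_0,\rho>0$ such that $e^{\rho z}g(z)$ is non-increasing on $[y_0,\infty)$. In particular $\bar f-f(z)\le Ce^{-\rho z}$ there, and we can choose $y_1\in[y_0,C\log(2/k)]$ with $f(y_1)\ge e^{-k}\bar f$. Put $N=2+2\rho\sqrt s$ and $y=y_1+\rho^{-1}\log N$. For every stopping time $\sigma$,
\[
\frac{c(t+\sigma)}{c(t)}f^+(y+W_\sigma)\le f\big(y_1\vee(y+W_{\sigma\wedge s})\big)\le f(y)+\frac{g(y)}{\rho}\Big(1-\min\big\{N,e^{-\rho W_{\sigma\wedge s}}\big\}\Big).
\]
For $u\le s$, consider
\[
\phi(u,x)=1+(x\wedge1)+\rho\sqrt s\,e^{u/(2s)}\sin\Big(\frac{(x-1)^+}{\rho\sqrt s}\wedge\frac\pi2\Big).
\]
We have $\phi\le\min\{N,e^x\}$, and $\phi_u+\frac12\rho^2\phi_{xx}\ge0$ wherever $\phi$ is smooth. The derivative $\phi_x$ is bounded, and its only discontinuity is an upward jump at $x=1$. By the It\^o--Tanaka formula, $\phi(u,-\rho W_u)$ is a submartingale started at $1$. The minimum above therefore has expectation at least $1$, and $b(t)\le y$.
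\end{proof}

Parts (a), (b) and (d) of the next lemma are versions of facts in \cite{CCCS,EJ}.

\begin{lemma}\label{lem_cross}
Let $b:I\to[0,\infty]$ be Borel.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a countable set $D\subset I\setminus\{0\}$ with $\tau^b=\inf\{t\in D:X_t>b(t)\}$.
\item If a random time $\sigma>0$ satisfies $X_\sigma\ge b(\sigma)$ on $\{\sigma<\infty\}$, then $\tau^b\le\sigma$ almost surely.
\item If $A\in\fc_s$ and $\pr(A,\tau^b>s)>0$, then $\pr(A,\tau^b>t)>0$ for all $t<\infty$.
\item If $0<t\in I$ and $y<\liminf_{s\uparrow t}b(s)$, then $\pr(\tau^b\ge t,\ X_t>y)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $D$ so that $\{(t,b(t)):t\in D\}$ is dense in the graph of $b$ over $I\setminus\{0\}$, and use the continuity of $X$.

(b) The crossing time of $b$ by $X_t+\eps(t\wedge1)$ is at most $\sigma\wedge\tau^b$. As $\eps\downarrow0$ it increases to a limit, which has the law of $\tau^b$ by the Cameron--Martin formula. This limit must equal $\tau^b$.

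(c) Choose $s'>s$ with $\pr(A,\tau^b>s')>0$. For large $N$, on a part of this event of positive probability, the path $X_u-N(u\wedge s'-s)^+$ is negative on $[s',t+1]$. It then does not cross $b$ before $t+1$. This shift leaves $A$ unchanged and preserves null sets.

(d) Choose $y'$ strictly between $y$ and $\liminf_{s\uparrow t}b(s)$, and $h\in(0,t)$ with $b>y'$ on $[t-2h,t)$ and $2h<t$. With positive probability, $X<0$ on $[0,t-h]$, $X<y'$ on $[t-h,t]$, and $X_t>y$.
\end{proof}

The next two lemmas are the two halves of the symmetry argument. The first says that raising a boundary can only increase the hazard rate at the times when the boundary was left unchanged.

\begin{lemma}\label{lem_hazard}
Let $b\le\bar b$ be Borel boundaries with crossing times $\tau$ and $\bar\tau$, and suppose that $X_\tau\ge b(\tau)$ almost surely on $\{\tau<\infty\}$. Define measures $H,\bar H$ on $[0,T)$ by $\pr(\tau\ge t)=e^{-H([0,t))}$ and $\pr(\bar\tau\ge t)=e^{-\bar H([0,t))}$. Then $H\le\bar H$ on $E=\{t<T:b(t)=\bar b(t)\}$.
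\end{lemma}

\begin{proof}
We have $\tau\le\bar\tau$, with equality almost surely on $\{\tau\in E\}$ by Lemma \ref{lem_cross}(b). For $s<t$, apply \eqref{eq_fkg} to $A_1=\{\tau\ge s\}$, $A_2=\{\bar\tau\ge t\}$ and $A_3=\{\bar\tau\ge s\}$. This gives
\[
\pr\big(\tau\in E\cap[s,t)\,\big|\,\tau\ge s\big)\le\pr(\bar\tau<t\mid\tau\ge s)\le\pr(\bar\tau<t\mid\bar\tau\ge s).
\]
Let $\Lambda(dt)=\pr(\tau\in dt)/\pr(\tau\ge t)$, and define $\bar\Lambda$ in the same way. Sum the last display over finer and finer partitions of an interval. Since the survival functions are positive and left-continuous, we get $\mathbf 1_E\Lambda\le\bar\Lambda$. Finally, $H$ and $\Lambda$ have the same continuous part, and $H(\{t\})=-\log(1-\Lambda(\{t\}))$. The same holds for $\bar H$ and $\bar\Lambda$.
\end{proof}

\begin{lemma}\label{lem_splice}
Let $c_i(t)=e^{-R_i([0,t))}$, $t\in I$, $i=1,2$, be discount functions with boundaries $b_i=b_{c_i}$. There is a Borel function $\chi:[0,T)\to[0,1]$, equal to $1$ on $\{b_1>b_2\}$ and to $0$ on $\{b_1<b_2\}$, with the following property. Let $\hat c$ be the discount function with measure $\chi R_1+(1-\chi)R_2$. If $\hat c(t)\to0$ as $t\to\infty$, then $V_{\hat c}(0,\cdot)\ge V_{c_i}(0,\cdot)$ for $i=1,2$.
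\end{lemma}

\begin{proof}
\underline{Step 1: Discrete time.} Fix a grid $0=t_0<\dots<t_N$ in $I$. Put $P_j\phi(y)=\ex\,\phi(y+Z_{t_{j+1}-t_j})$ and $d^i_j=c_i(t_{j+1})/c_i(t_j)$. The normalized values for stopping on the grid are
\[
v^i_N=f^+,\qquad v^i_j=\max\{f^+,\ d^i_jP_jv^i_{j+1}\}.
\]
For $j<N$, Lemma \ref{lem_one}(a) gives a threshold $\beta^i_j\in(0,\infty]$ such that $v^i_j=f^+$ exactly on $[\beta^i_j,\infty)$. If $d^i_j<1$, this threshold is finite. Under (D) it is at most $K$; under (B) we use $v^i_{j+1}\le\bar f$; under (H) we use $P_jv^i_{j+1}(y)\le y^++\sqrt T$.

Let $\hat d_j=d^1_j$ if $\beta^1_j>\beta^2_j$, and $\hat d_j=d^2_j$ otherwise. Define $\hat v_j$ and $\hat\beta_j$ from these factors in the same way. We claim that, for $i=1,2$,
\begin{equation}\label{eq_ratio}
\hat v_j=\rho^i_j\,v^i_j\quad\text{for a non-increasing function }\rho^i_j\ge1.
\end{equation}
This is trivial for $j=N$. Assume it for $j+1$. The ratio $P_j\hat v_{j+1}(y)/P_jv^i_{j+1}(y)$ is the mean of $\rho^i_{j+1}$ under the Gaussian transition law from $y$, reweighted by $v^i_{j+1}$. These laws increase with $y$ in the likelihood ratio order. So the ratio is non-increasing in $y$, and it is at least $1$. Applying the latter fact to the index whose factor was chosen gives $\hat\beta_j\ge\max\{\beta^1_j,\beta^2_j\}$. Therefore
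\[
\frac{\hat v_j}{v^i_j}=\frac{\hat d_j}{d^i_j}\cdot\frac{P_j\hat v_{j+1}}{P_jv^i_{j+1}}\ \text{ on }(-\infty,\beta^i_j),\qquad\qquad \frac{\hat v_j}{v^i_j}=\frac{\hat v_j}{f}\ \text{ on }[\beta^i_j,\infty).
\]
This function is continuous and is non-increasing on each piece, by Lemma \ref{lem_one}(a) for the second. If $\beta^i_j<\infty$, it is at least $1$ on the second piece, hence everywhere. If $\beta^i_j=\infty$, then $d^i_j=\hat d_j=1$, and it is again at least $1$. This proves \eqref{eq_ratio}.

\underline{Step 2: Choice of grids.} Let $R=R_1+R_2$. Put $S_k=T$ if $T<\infty$, and $S_k=k$ otherwise. By Lusin's theorem there is a compact set $E_k\subset[0,S_k)$, with $R([0,S_k)\setminus E_k)<2^{-k}$, on which $\arctan b_1$ and $\arctan b_2$ are continuous. Cut $[0,S_k]$ into closed intervals of length less than $1/k$, on each of which the restrictions of these functions to $E_k$ oscillate by less than $1/k$. The $k$th grid consists of the endpoints and of the first point of $E_k$, if any, in each interval.

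For $t<S_k$, let $[t]_k$ be the last grid point not exceeding $t$, and let $\beta^{i,k}(t)$ be the discrete threshold at $[t]_k$. By the Borel--Cantelli lemma, $b_i([t]_k)\to b_i(t)$ for $R$-almost every $t$. Restricting the stopping times lowers the value, so $\beta^{i,k}(t)\le b_i([t]_k)$. Conversely, $c_i([t]_k)\to c_i(t)$ and $c_i([t]_k+u)\ge c_i(t+u)$. Anticipation then shows that the normalized discrete value at $([t]_k,y)$ has lower limit at least $V_{c_i}(t,y)/c_i(t)$. Hence $\beta^{i,k}(t)\to b_i(t)$ for $R$-almost every $t$.

\underline{Step 3: The limit.} Let $\chi_k$ be the indicator of $\{t<S_k:\beta^{1,k}(t)>\beta^{2,k}(t)\}$. A subsequence converges weak-$*$ in $L^\infty(R)$ to some $\chi$. By Step 2, after a change on a null set, $\chi$ has the required values on $\{b_1\ne b_2\}$.

Let $\hat c_k$ be the discount function built from $\chi_k$. Then $\hat c_k\to\hat c$ uniformly on compact sets, because $\{\mathbf 1_{[0,t)}:t\le S\}$ is relatively compact in $L^1(R)$ for $S\in I$. The one-step factors of $\hat c_k$ on the $k$th grid are the $\hat d_j$. So \eqref{eq_ratio} for $j=0$, together with Step 2, gives
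\[
\liminf_kV_{\hat c_k}(0,y)\ge V_{c_i}(0,y).
\]
It remains to check that $V_{\hat c_k}(0,y)\to V_{\hat c}(0,y)$. This is clear if $T<\infty$. If $T=\infty$, times after $S$ contribute at most $\ex\sup_{t\ge S}e^{-rt}f^+(y+Z_t)$ under (D), and at most $\bar f\,\hat c_k(S)$ under (B). Both bounds vanish when $k\to\infty$ and then $S\to\infty$.
\end{proof}

The last lemma concerns case (H), where a player without rivals would wait until $T$. The equilibrium boundary is then finite only because of competition. The proof uses Parts I and II of Theorem \ref{main}, but not Part III.

\begin{lemma}\label{lem_finite}
Assume \textup{(H)}, and let $\tau=\tau^b$ be the common strategy in an equilibrium. If $s_0\in I$ and $m(s_0)<1$, then $b$ is bounded on $[s_0,T]$.
\end{lemma}

\begin{proof}
Here $c=m^{n-1}$ is continuous on $[0,T]$, so $b$ is lower semicontinuous.

\underline{Step 1: A lower bound on the value of waiting.} Fix $t\in(0,T]$. The function $V_c(t,\cdot)$ is convex. Using the rule \eqref{eq_entrance} from other starting points shows that $\ex\,c(t+\sigma_{t,z})$ is a subgradient at $z$. Since $V_c(t,z)\ge c(t)z$ for all $z$,
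\[
V_c(t,y)-c(t)y\ge\int_y^\infty\ex\big[c(t)-c(t+\sigma_{t,z})\big]\,dz.
\]
With $\kappa=m(T)^{n-2}$, we have $c(t)-c(u)\ge\kappa\,\pr(t<\tau\le u)$ for $u\in[t,T]\cup\{\infty\}$. On $\{\tau>t,\ X_t>z\}$, the time $\tau-t$ is at most the copy of $\sigma_{t,z}$ driven by the increments of $X$ after $t$. That copy is at most an independent copy with probability at least $\frac12$. The integrand is therefore at least $\frac\kappa2\pr(\tau>t,\ X_t>z)$, and
\[
V_c(t,y)-c(t)y\ge\tfrac\kappa2\,\ex\big[(X_t-y)^+;\ \tau>t\big].
\]
Now let $0<s<s+h\le T$ and $L=b(s)<\infty$. Let $Y$ be a standard normal variable independent of $X$. Since $c(s)L=V_c(s,L)\ge\ex\,V_c(s+h,L+\sqrt h\,Y)$, we obtain
\begin{equation}\label{eq_key}
\ex\big[(X_{s+h}-L-\sqrt h\,Y)^+;\ \tau>s+h\big]\le C L\,\pr(s<\tau\le s+h).
\end{equation}

\underline{Step 2: The boundary does not jump up.} Suppose that $b\ge L+a$ on $(s,s+h]$ for some $a>0$ and all small $h$. Since $X_s\le L$ on $\{\tau>s\}$, the right-hand side of \eqref{eq_key} is $O(e^{-a^2/(2h)})$. By Lemma \ref{lem_cross}(d), the event $\{\tau>s,\ X_s>L-a/2\}$ has positive probability. Given this event, the probability that $\tau>s+h$ and $X_{s+h}\ge X_s$ tends to $\frac12$. So the left-hand side is at least a positive constant times $\pr(\sqrt h\,Y\le-2a/3)$. This is impossible for small $h$.

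\underline{Step 3: The boundary does not rise quickly.} Suppose that $0<s-h$, $s+h\le T$, $L=b(s)<\infty$, and $b\ge L$ on $[s,s+h]$. We show that
\begin{equation}\label{eq_holder}
L-b(s-h)\le C(1+L)\,h^{1/3}.
\end{equation}
We may assume that $\Delta=(L-b(s-h))/\sqrt h$ exceeds a large absolute constant.

Let $q$ be the sub-probability density of $(L-X_s)/\sqrt h$ on $\{\tau>s\}$; it vanishes on $(-\infty,0)$. Condition on the position at time $s-h$, which is at most $b(s-h)$. This represents $q(z)$ as a mixture of terms $e^{-(z-a)^2/2}\pi_a(z)$ with $a\ge\Delta$. Here $\pi_a(z)$ is the probability that a Brownian bridge stays below $b$, and it is non-decreasing in $z$. Hence $q(z)e^{(z-\Delta)^2/2}$ is non-decreasing. It follows that $q(z)e^{-z^2/2}$ is a non-decreasing function times $e^{-(z-\Delta/2)^2}$, and so
\[
\int_{\Delta/2}^\infty q(z)e^{-z^2/2}\,dz\ge\frac Q2,\qquad\text{where }Q=\int_0^\infty q(z)e^{-z^2/2}\,dz>0.
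\]
By the reflection principle, $\pr(s<\tau\le s+h)\le Q$. The left-hand side of \eqref{eq_key} is at least $\sqrt h\int q(z)A(z)\,dz$, where
\[
A(z)=\pr\Big(\max_{[0,1]}W<z,\ W_1\ge z/2\Big)\,\pr(Y\le-z/2-1)=e^{-z^2/4+O(z)}\quad\text{as }z\to\infty.
\]
For $z\ge\Delta/2$ we thus have $A(z)\ge e^{-z^2/3}\ge e^{-z^2/2}e^{\Delta^2/24}$. Now \eqref{eq_key} gives $\sqrt h\,e^{\Delta^2/24}\le CL$, which implies \eqref{eq_holder}.

\underline{Step 4: Conclusion.} Since $m(s_0)<1$, there is $u_0\in(0,s_0)$ with $b(u_0)<\infty$. Fix $t\in[s_0,T]$, and let $\ell(u)=\min_{[u,t]}b$ for $u\in[u_0,t]$. This non-decreasing function, with values in $[0,\infty]$, is left-continuous by lower semicontinuity. It is right-continuous by Step 2.

Suppose that $u<u'$, $u'-u\le t-u'$, and $\ell(u)<\ell(u')<\infty$. Let $s'$ minimize $b$ on $[u,t]$, and let $s$ be the first point at which $\ell=\ell(u')$. Then $u\le s'<s\le u'$. Every left neighborhood of $s$ contains a point where $b<\ell(s)$, so $b(s)=\ell(s)$. Applying \eqref{eq_holder} with $h=s-s'$ gives
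\begin{equation}\label{eq_ell}
\ell(u')-\ell(u)\le C\big(1+\ell(u')\big)(u'-u)^{1/3}.
\end{equation}
Choose $\vartheta\in(0,\frac12)$ with $C(\vartheta T)^{1/3}\le\frac12$, and put $u_j=t-(1-\vartheta)^j(t-u_0)$. By \eqref{eq_ell} and continuity, $\ell$ stays finite on each $[u_j,u_{j+1}]$, and
\[
1+\ell(u_{j+1})\le\frac{1+\ell(u_j)}{1-\frac12(1-\vartheta)^{j/3}}.
\]
The product of the denominators is positive and does not depend on $t$. Since $\ell(u_0)\le b(u_0)$ and $\ell(u_j)\to b(t)$, the lemma follows.
\end{proof}

\section{Future research}\label{sec_future}

The main question left open concerns players who are not identical, such as two players with different deterministic starting points. Part II has no analogue there. At a maximum of $m_1/m_1'$, the past constrains the boundary of player 1 while the future constrains that of player 2, so Part III does not extend directly either. We do not know whether the equilibrium remains unique.

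A second question concerns a common starting point $x\ge0$. Immediate stopping by everyone is then always an equilibrium, and one would like to know for which $x$ there is also an equilibrium in which nobody stops at time zero.

Finally, assumption (A) excludes rewards such as $\sqrt y$ and $\arctan y$. For these, a substitute for \eqref{eq_tangent} is needed, and with it a new way to control the ratio $m/m'$ at infinity.

\end{document}
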